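# Near-Optimal No-Swap-Regret Learning with Few Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $n$ actions who may change its action only $S$ times in $T$ rounds can guarantee external regret $\widetilde O(\sqrt T+T/S)$ against an oblivious adversary, and no better. For the swap regret of the actions it plays, the best bound we are aware of is $\widetilde O(T\sqrt{n/S})$, obtained by mini-batching. We show that the minimax swap regret is $\min\{T,\sqrt{nT}+nT/S\}$ up to a factor $O(\log^3 n)$, for all $n$, $T$ and $S$. The upper bound holds with high probability under a hard budget. With unit switching costs, it improves the dependence on the horizon from $T^{2/3}$ to $\sqrt T$.

Our starting point is the discovery of Anagnostides, Daskalakis, Farina, Fishelson, Golowich, and Sandholm (STOC '22) that the stationary distributions in no-internal-regret learning are linear images of multiplicative weights over directed trees. We use such a lifted learner to decide *when to abandon* the current action, which already gives the optimal dependence on $T$ and $S$. Replacing trees by forests with random roots then makes the dependence on $n$ near-optimal as well.

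## 1 Introduction

Changing a decision is often expensive, and online learning has a well-developed theory of *lazy* algorithms that seldom do so. Kalai and Vempala [KV05] showed that the optimal external regret $O(\sqrt{T\log n})$ is attainable with $O(\sqrt{T\log n})$ expected switches; see also [GVW10, DLN13]. Altschuler and Talwar [AT18] obtained high-probability guarantees, and showed that a budget of $S$ switches leads to minimax regret of order $\min\{T,\sqrt{T\log n}+(T\log n)/S\}$.

Many uses of online learning call for a stronger benchmark. Calibration and correlated equilibria rest on *internal* and *swap* regret [FV97, HM00, BM07], which require each action to be a good choice on the rounds in which it was played. Here the theory of lazy learning is much thinner. The available tool is mini-batching, whose use for these notions goes back to Arora, Dekel, and Tewari [ADT12]. Running the Blum–Mansour algorithm on $S$ batches gives swap regret $O(T\sqrt{n\log n/S})$. This reaches $\sqrt T$ only if the budget is a constant fraction of $T$. We therefore ask:

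> *How many switches are needed for low swap regret? In particular, do $O(\sqrt T)$ switches suffice for swap regret $O(\sqrt T)$?* (♠)

The difficulty is that the benchmark depends on the learner's own random actions. For expected external regret, it is enough to couple the actions so that they follow a slowly moving sequence of marginals. For swap regret, marginals do not determine the answer. Suppose that one of two actions is better by $1$ during the first half of the rounds, and the other during the second half. Consider a learner who tosses one coin, and accordingly plays always the better action or always the worse. Its marginals are uniform and have zero swap regret, yet its actions have expected swap regret $T/2$. In general, holding each random action for $T/S$ rounds can create fluctuations of order $T/\sqrt S$, and these must be cancelled.

### 1.1 Contributions

We answer Question (♠) up to logarithmic factors in $n$. Our upper bounds apply to any set $\Phi$ of maps $[n]\to[n]$ that contains the constant maps. Swap regret has $\log|\Phi|=n\log n$, and internal regret is covered with $\log|\Phi|\le 2\log n$. Throughout, $n\ge2$, and for a failure probability $\delta\in(0,1)$ we write
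$$\Lambda:=\log(2|\Phi|/\delta).$$

Our first algorithm, Lazy-Tree, matches the usual unconstrained regret bound with a number of switches proportional to $\sqrt T$.

**Theorem 1.1.** *For every integer $1\le S\le T$, Lazy-Tree always makes fewer than $S$ switches. On every fixed loss sequence, with probability at least $1-\delta$, its $\Phi$-regret is*
$$O\left(\sqrt{T\Lambda}+\frac{nT\Lambda}{S}\right).$$

Our main result replaces the factor $n$ by $\log^2 n$.

**Theorem 1.2.** *For every integer $1\le S\le T$, Lazy-Forest always makes fewer than $S$ switches. On every fixed loss sequence, with probability at least $1-\delta$, its $\Phi$-regret is*
$$O\left(\sqrt{T\Lambda\log n}+\frac{T\Lambda\log^2 n}{S}\right).$$
*When tuned for $\delta=1/2$, it also satisfies this bound in expectation. In particular, its expected swap regret is $O(\sqrt{nT}\log n+nT\log^3 n/S)$. For internal and swap regret, it uses $O(nT+n^3S)$ arithmetic operations.*

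This is near-optimal in every regime.

**Theorem 1.3.** *For all $n\ge2$, $T\ge1$ and real $S>0$, there is a distribution over loss sequences under which every learner making at most $S$ switches in expectation has expected swap regret*
$$\Omega\left(\min\left\{\frac{T}{\log^2 n},\ \sqrt{nT}+\frac{nT}{S}\right\}\right).$$

Thus, for small $\epsilon$ and large $T$, average swap regret $\epsilon$ takes $\widetilde\Theta(n/\epsilon)$ switches, whereas mini-batching uses $\widetilde O(n/\epsilon^2)$. We also obtain the following consequences.

**Corollary 1.4.** *If each switch costs $\lambda\ge1$, the minimax expected sum of swap regret and switching costs is $O(\sqrt{\lambda nT\log^3 n})$ and $\Omega(\min\{T/\log^2 n,\sqrt{\lambda nT}\})$. If losses depend on the current and the previous $d\ge1$ actions, expected policy swap regret $O(\sqrt{dnT\log^3 n})$ is attainable with full information.*

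### 1.2 Overview of Techniques

Both algorithms work in epochs. An epoch begins in the classical way: past regrets define a Markov chain $Q$, and an action is drawn from its stationary distribution. The learner then holds that action for a *random, loss-dependent* time. We design this time so that an exponential potential of the realized regrets barely grows in expectation.

**Proof of Theorem 1.1: Stopping by trees.** Imagine updating every row $i$ of $Q$ as though $i$ were the action being held. The potential has no first-order drift if, conditioned on the epoch still running, the held action is stationary for these updated weights. To enforce this by rare stopping, the stationary distribution must move slowly in the multiplicative sense, however poorly the chain mixes. The lifting of [ADF+22] gives this property, because the distribution is the law of the root under multiplicative weights on directed trees. All $n-1$ edges of a tree change weight at once, which costs a factor $n$.

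**Proof of Theorem 1.2: Stopping by forests.** We retain the principle of replacing a fixed point by a linear image of a simple learner on an exponentially large set. The new set has one coordinate for each root set of a spanning forest and each root in it, and the learner is gradient descent. It does not maintain exact stationarity. Instead, it earns a negative drift that is a sum of squares. Along a random nested sequence of root sets, each action has total membership $O(\log n)$ in the selected trees, so stopping stays rare. The sum of squares also dominates the fluctuation of the regrets, up to a second factor $O(\log n)$.

**Proof of Theorem 1.3: Forcing many actions.** A hierarchy of short-lived actions forces the learner to take part in $\Omega(n)$ separate two-action problems, among which it must divide its switches.

### 1.3 Further Related Work

The potential and the chain $Q$ are standard [SL05, BM07, GGM08]. Chen and Peng [CP20] used the Markov chain tree theorem to show that Blum–Mansour strategies move slowly. Combining their observation with the coupling of [GVW10] controls the expected regret against each *fixed* swap function. As the example above shows, such a guarantee does not by itself control swap regret. Our use of survival probabilities is in the spirit of [GVW10].

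Without a switching constraint, Blum and Mansour [BM07] and Ito [Ito20] proved swap-regret lower bounds for adaptive adversaries. Dagan et al. [DDFG24] and Peng and Rubinstein [PR24] treated oblivious ones. The hierarchy in Theorem 1.3 is adapted from the tree constructions of the last two papers. Its leaves carry the usual block instance for lazy learning [GVW10, SK21].

Eliminating vertices in random order is familiar from Laplacian solvers [KS16]; see [CKK+18] for elimination in directed graphs. Our forest lemma is related in spirit to the use of Schur complements to localize electrical flows [SRS18]. The passage from few switches to losses with memory is standard [AHM15]. With bandit feedback, switching costs force $\widetilde\Omega(T^{2/3})$ even for external regret [DDKP14].

## 2 Preliminaries

**Protocol.** Losses $\ell_1,\dots,\ell_T\in[0,1]^n$ are fixed in advance. In round $t$ the learner plays $a_t\in[n]$ and then observes $\ell_t$. A *switch* is a round $t\ge2$ with $a_t\ne a_{t-1}$. Some restriction on the adversary is necessary: one who assigns loss $1$ to $a_{t-1}$ and $0$ elsewhere forces regret at least $T-1-S-T/n$. Logarithms are natural unless a base is shown.

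**Phi-regret.** For $\phi:[n]\to[n]$, let
$$\mathrm{Reg}_\phi:=\sum_{t=1}^T\big(\ell_t[a_t]-\ell_t[\phi(a_t)]\big).$$
The $\Phi$-regret is the random variable $\max_{\phi\in\Phi}\mathrm{Reg}_\phi$. Swap regret takes all maps. Internal regret takes those that move a single action, to which we add the constant maps. With $R[i,j]:=\sum_{t:a_t=i}(\ell_t[i]-\ell_t[j])$, swap regret equals $\sum_i\max_jR[i,j]$.

**Circulations.** A nonnegative matrix $f$ is a *circulation* if $\sum_jf[i,j]=\sum_jf[j,i]$ for every $i$. In that case, every vector $L$ satisfies
$$\sum_{i,j}f[i,j]\,(L[i]-L[j])=0.\tag{1}$$

### 2.1 Directed Trees and Forests

A *forest rooted at* a nonempty set $B\subseteq[n]$ is an acyclic directed graph on $[n]$ in which nodes of $B$ have out-degree zero and all other nodes have out-degree one. Let $\mathbb T_i$ be the set of forests rooted at $\{i\}$, called *directed trees*. We use two classical facts.

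**Theorem 2.1** (Markov chain tree theorem; see [AT89]). *For a positive matrix $w$, let $\Sigma[i]:=\sum_{\mathcal T\in\mathbb T_i}\prod_{(a,b)\in\mathcal T}w[a,b]$. Then $(\Sigma[i]\,w[i,j])_{i,j}$ is a circulation. In particular, if $w$ is stochastic, its stationary distribution is proportional to $\Sigma$.*

The general statement follows from the stochastic case by rescaling $w$ and adjusting its diagonal.

**Theorem 2.2** (Forest formula; see [Wil96]). *Let $P$ be a positive stochastic matrix. Draw a forest rooted at $B$ with probability proportional to the product of $P$ over its edges. The probability that $i$ belongs to the tree of $v\in B$ equals the probability that the chain $P$, started at $i$, first meets $B$ at $v$. Time zero counts as a visit.*

## 3 Lazy No-Swap-Regret Learning via Directed Trees

In Section 3.1 we reduce both upper bounds to an inequality about one epoch. In Section 3.2 we verify it using trees, which proves Theorem 1.1.

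### 3.1 Reduction to a Single Epoch

The template has two parameters, an integer $1\le K\le T$ and a real $\kappa\ge1$. Set
$$m:=\lceil 16T/K\rceil,\qquad \eta:=\frac1{\kappa m},\qquad g_t:=1-\frac tm .$$
When discussing one epoch, we number the rounds from its beginning and write $L_t:=\ell_1+\dots+\ell_t$, with $L_0=0$. For the analysis, we extend the loss sequence by zeros after the last round.

**Definition 3.1.** A *tilt* is a sequence $u_0,\dots,u_m\in\mathbb R^n$ with $u_0=\mathbf 1$ and $\|u_t-u_{t-1}\|_\infty\le 1/(2m)$. The vector $u_t$ may depend on the epoch's matrix $Q$, on $\ell_1,\dots,\ell_t$, and on a random seed drawn independently of the epoch's action.

> **Algorithm 1.** Run the following for $K$ epochs.
>
> 1. Using the regrets accumulated so far, set
> $$\Psi:=\sum_{\phi\in\Phi}e^{\eta\,\mathrm{Reg}_\phi},\qquad Q[i,j]:=\frac1\Psi\sum_{\phi\in\Phi:\ \phi(i)=j}e^{\eta\,\mathrm{Reg}_\phi}.$$
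> 2. Draw $I$ from the stationary distribution $x$ of $Q$.
> 3. Play $I$. After the $t$-th round of the epoch, continue the epoch with probability $g_tu_t[I]/(g_{t-1}u_{t-1}[I])$.
>
> If the last epoch ends before round $T$, keep its action until the end.

The matrix $Q$ is stochastic, and it is positive because $\Phi$ contains the constant maps. The algorithm makes at most $K-1$ switches. Let $\tau\in[m]$ be the length of an epoch.

**Claim 3.2.** *Step 3 is well defined. Conditioned on the past and the seed,*
$$\Pr[I=i,\ \tau>t]=x[i]\,g_t\,u_t[i],\qquad \Pr[I=i,\ \tau=t]\le\frac{2x[i]}m.\tag{2}$$

*Proof.* All entries of a tilt lie in $[1/2,3/2]$. Hence
$$g_{t-1}u_{t-1}[i]-g_tu_t[i]=\frac{u_{t-1}[i]}m+g_t\big(u_{t-1}[i]-u_t[i]\big)\in[0,2/m].$$
So the continuation probabilities lie in $[0,1]$, and their product telescopes. ∎

An epoch multiplies $\Psi$ by $Y_\tau[I]$, where
$$Y_t[i]:=\sum_jQ[i,j]\,e^{\eta(L_t[i]-L_t[j])}.$$
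For an epoch of fixed length $m$, a second-order expansion bounds the expected factor by $1+\eta^2m^2$. This yields the mini-batching rate. Our goal is to replace $m^2$ by $m$.

**Lemma 3.3.** *Let $1\le\alpha\le\kappa$. Suppose that for every $m$, every positive stochastic $Q$ and every fixed loss sequence, the tilt satisfies*
$$\mathbb E\,Y_\tau[I]\le1+2\alpha\eta^2m.\tag{3}$$
*Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_{\phi\in\Phi}\mathrm{Reg}_\phi\le\frac{17\kappa\Lambda T}{K}+\frac{2\alpha K}{\kappa}.\tag{4}$$
*For $K=\min\{S,\lceil\kappa\sqrt{\Lambda T/\alpha}\,\rceil\}$, the right side is $O(\sqrt{\alpha\Lambda T}+\kappa\Lambda T/S)$.*

*Proof.* Regret never exceeds $T$, so we may assume that $K\ge\Lambda$.

We first show that the epochs are likely to cover all $T$ rounds. By (2), conditioned on the past,
$$\mathbb E\,e^{-16\tau/m}\le\frac2m\sum_{t\ge1}e^{-16t/m}\le\frac18.$$
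The total length of the epochs is therefore below $T$ with probability at most
$$e^{16T/m}\,8^{-K}\le(e/8)^K\le e^{-K}\le\delta/2.$$

Given the history at the start of an epoch, the upcoming losses are fixed. Thus (3) applies to each epoch in turn, and the potential after $K$ epochs has expectation at most $|\Phi|\exp(2\alpha\eta^2mK)$. By Markov's inequality, with probability at least $1-\delta/2$, every regret at that time is at most
$$\Lambda/\eta+2\alpha\eta mK=\kappa m\Lambda+2\alpha K/\kappa .$$
If the epochs cover all rounds, these are the final regrets. Since $m\le17T/K$, we obtain (4). The last assertion follows by substitution. ∎

For a fixed $K$, inequality (4) holds for every $\delta$. Integrating over $\delta$ bounds the expected regret by the right side of (4), with $\log(2|\Phi|)+1$ in place of $\Lambda$.

### 3.2 Bounding the Regret of Lazy-Tree

Lazy-Tree is Algorithm 1 with $\kappa=3n$ and the following tilt. Let
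$$w_t[a,b]:=Q[a,b]\,e^{\eta(L_t[a]-L_t[b])},\qquad \Sigma_t[i]:=\sum_{\mathcal T\in\mathbb T_i}\prod_{(a,b)\in\mathcal T}w_t[a,b],\qquad u_t[i]:=\frac{\Sigma_t[i]}{\Sigma_0[i]}.$$
The summands of $\Sigma_t$ evolve by multiplicative weights, with tree $\mathcal T$ suffering loss $\sum_{(a,b)\in\mathcal T}(\ell_t[b]-\ell_t[a])$. These are the lifted losses of [ADF+22], except that edge $(a,b)$ is no longer weighted by the probability of playing $a$.

*Proof of Theorem 1.1.* In each round, the logarithm of a tree's weight changes by at most $\eta n=1/(3m)$. The same is then true of $\log u_t[i]$. It follows that $u_t[i]\le e^{1/3}$ and
$$|u_t[i]-u_{t-1}[i]|\le e^{1/3}/(3m)\le1/(2m),$$
so $u$ is a tilt.

We have $Y_t[i]=\sum_jw_t[i,j]\le e^{\eta m}\le2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$Y_{t+1}[i]-Y_t[i]\le\eta\sum_jw_t[i,j]\big(\ell_{t+1}[i]-\ell_{t+1}[j]\big)+2\eta^2.\tag{5}$$
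Moreover,
$$\mathbb E\,Y_\tau[I]=1+\sum_{t=0}^{m-1}\sum_i\Pr[I=i,\ \tau>t]\,\big(Y_{t+1}[i]-Y_t[i]\big).$$
Since $x$ is proportional to $\Sigma_0$, (2) shows that $\Pr[I=i,\tau>t]$ is proportional to $\Sigma_t[i]$ as a function of $i$. By Theorem 2.1 and (1), the first term of (5) contributes zero for every $t$. Hence (3) holds with $\alpha=1$, and Lemma 3.3 completes the proof. ∎

## 4 Analysis of the Forest Algorithm

We now prove Theorem 1.2. Fix an epoch, and define the stationary flow and its energy by
$$f[i,j]:=x[i]\,Q[i,j],\qquad \mathcal E(L):=\sum_{i,j}f[i,j]\,(L[i]-L[j])^2 .$$
Let $\widetilde Q[j,i]:=f[i,j]/x[j]$ be the time reversal of $Q$.

For nonempty $B\subseteq[n]$ and $a,b\in B$, let $Q^B[a,b]$ be the probability that the chain $Q$, started at $a$, makes its first visit to $B$ at a positive time in state $b$. Put $f^B[a,b]:=x[a]\,Q^B[a,b]$. For $|B|\ge2$ and $v\in B$, define:

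- $h_{B,v}[i]$, the probability that $i$ belongs to the tree of $v$ in the random forest of $\widetilde Q$ rooted at $B$;
- the weight $c_{B,v}:=\sum_{b\in B\setminus\{v\}}f^B[v,b]$, which lies in $(0,x[v]]$;
- the linear functional $\xi_{B,v}(L):=c_{B,v}^{-1}\sum_{b\in B\setminus\{v\}}f^B[v,b]\,(L[v]-L[b])$.

Note that $|\xi_{B,v}(\ell)|\le1$ for $\ell\in[0,1]^n$. We regard each pair $(B,v)$ as a coordinate of a gradient-descent learner with loss $\xi_{B,v}(\ell_t)$. The vectors $h_{B,v}$ map its iterates back to actions.

Only $n-1$ of these coordinates are used in any epoch. The seed is a uniformly random ordering $v_1,\dots,v_n$ of the actions. Let $B_k:=\{v_1,\dots,v_k\}$, and for $2\le k\le n$ abbreviate the subscript $(B_k,v_k)$ by $k$. Set
$$G(L):=\sum_{k=2}^nc_k\,\xi_k(L)^2,\qquad H:=8\log_2n,\qquad \alpha:=8\log n .$$
Call the ordering *good* if $\sum_{k=2}^nh_k[i]\le H$ for every $i$. The following lemma, proved in Appendix A, is the main technical step. It assumes neither reversibility nor any bound on the mixing time.

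**Lemma 4.1** (Forest lemma). *For every positive stochastic matrix $Q$ and every $L\in\mathbb R^n$:*

1. *$\sum_{i,j}h_{B,v}[i]\,f[i,j]\,(L[i]-L[j])=c_{B,v}\,\xi_{B,v}(L)$ for every pair $(B,v)$;*
2. *$\mathbb E\big[G(L)\,\mathbf 1\{\text{good}\}\big]\ge\mathcal E(L)/\alpha$, where the expectation is over the ordering.*

Lazy-Forest is Algorithm 1 with $\kappa=8\alpha H$. If the ordering is good, it uses
$$u_t:=\mathbf 1-\beta\sum_{k=2}^n\xi_k(L_t)\,h_k,\qquad\beta:=4\alpha\eta.\tag{6}$$
Otherwise it uses $u_t:=\mathbf 1$.

*Proof of Theorem 1.2.* Each entry of $u_t$ changes by at most $\beta H=1/(2m)$ per round, so $u$ is a tilt. Since $\eta m\le1$,
$$Y_t[i]\le1+\eta\,C_t[i]+\eta^2V_t[i],$$
where
$$C_t[i]:=\sum_jQ[i,j]\,(L_t[i]-L_t[j]),\qquad V_t[i]:=\sum_jQ[i,j]\,(L_t[i]-L_t[j])^2.$$
For any ordering, the second part of (2) gives
$$\mathbb E\,V_\tau[I]\le\frac2m\sum_{t=1}^m\mathcal E(L_t).\tag{7}$$
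The first part of (2) gives, conditioned on the ordering,
$$\mathbb E\,C_\tau[I]=\sum_{t=0}^{m-1}g_t\sum_{i,j}u_t[i]\,f[i,j]\,\big(\ell_{t+1}[i]-\ell_{t+1}[j]\big).$$
If the ordering is not good, this is zero by (1). If it is good, then by (1), (6) and part 1 of Lemma 4.1, the inner sum equals
$$-\beta\sum_kc_k\,\xi_k(L_t)\,\xi_k(\ell_{t+1})=-\frac\beta2\Big(G(L_{t+1})-G(L_t)-G(\ell_{t+1})\Big).$$
Here $G(\ell_{t+1})\le\sum_kc_k\le\sum_kx[v_k]\le1$. Summing by parts, with $G(L_0)=0$ and $g_m=0$, we obtain
$$\mathbb E\,C_\tau[I]\le-\frac\beta{2m}\sum_{t=1}^mG(L_t)+\frac{\beta m}2.\tag{8}$$

We now average over the ordering, on which the vectors $L_t$ do not depend. By (7), (8) and $\beta=4\alpha\eta$,
$$\mathbb E\,Y_\tau[I]\le1+2\alpha\eta^2m+\frac{2\eta^2}m\sum_{t=1}^m\Big(\mathcal E(L_t)-\alpha\,\mathbb E\big[G(L_t)\,\mathbf 1\{\text{good}\}\big]\Big).$$
Every summand is nonpositive by part 2 of Lemma 4.1. Thus (3) holds with $\alpha=O(\log n)$ and $\kappa=O(\log^2n)$. Lemma 3.3 and the remark after it give the regret bounds. The running time is verified in Appendix C. ∎

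## 5 Conclusions and Open Problems

We have determined the trade-off between swap regret and switching up to a factor $O(\log^3n)$. As for external regret, the price of a budget of $S$ switches decays as $1/S$. The algorithms use learners over trees and forests to choose stopping times, so that the drift of the realized regret offsets its fluctuations.

Several questions remain.

- What are the exact logarithmic factors? We do not know whether the two logarithms lost in Lemma 4.1 are necessary.
- Is there an analogous dimension-optimal result for linear swap regret over general convex sets, where fixed points need not have a tree formula?
- Our guarantees concern oblivious losses, so they do not directly cover self-play. How few switches suffice for uncoupled players to reach an approximate correlated equilibrium?

## A Proof of the Forest Lemma

By Theorem 2.2, $h_{B,v}[i]$ is the probability that $\widetilde Q$, started at $i$, first meets $B$ at $v$. Every path $i_0,\dots,i_s$ satisfies
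$$x[i_0]\prod_{r=1}^sQ[i_{r-1},i_r]=x[i_s]\prod_{r=1}^s\widetilde Q[i_r,i_{r-1}].\tag{9}$$
Summing (9) over paths from $a\in B$ to $b\in B$ whose interior avoids $B$ gives
$$f^B[a,b]=x[b]\,\widetilde Q^B[b,a],\tag{10}$$
where $\widetilde Q^B$ is defined like $Q^B$. So the row and column sums of $f^B$ both equal $x$ on $B$, and $f^B$ is a circulation.

### A.1 Proof of Part 1

Write $h=h_{B,v}$. The coefficient of $L[j]$ on the left side of the identity is
$$x[j]\,h[j]-\sum_ih[i]\,f[i,j]=x[j]\big(h[j]-(\widetilde Qh)[j]\big).$$
For $j\notin B$ this vanishes, by conditioning on the first step of $\widetilde Q$. For $j\in B$ we have $h[j]=\mathbf 1\{j=v\}$ and $(\widetilde Qh)[j]=\widetilde Q^B[j,v]$. By (10), the left side is therefore
$$x[v]\,L[v]-\sum_{j\in B}f^B[v,j]\,L[j]=\sum_{j\in B}f^B[v,j]\,(L[v]-L[j])=c_{B,v}\,\xi_{B,v}(L).\qquad∎$$

### A.2 Proof of Part 2

Fix $L$, and write $\mathcal E_B:=\sum_{a,b\in B}f^B[a,b]\,(L[a]-L[b])^2$. We need three claims.

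**Claim A.1.** $\mathcal E(L)\le4\log n\cdot\mathbb E\,G(L)$.

*Proof.* Fix a pair $(B,v)$ and let $c=c_{B,v}$. Since $f^B$ is a circulation, both
$$p[b]:=f^B[v,b]/c\qquad\text{and}\qquad q[a]:=f^B[a,v]/c$$
are probability vectors on $B\setminus\{v\}$. We have $\xi_{B,v}=L[v]-\langle p,L\rangle$. Define also $\xi^*_{B,v}:=L[v]-\langle q,L\rangle$. Jensen's inequality gives
$$\sum_{v\in B}c_{B,v}\,\xi_{B,v}^2\le\mathcal E_B,\qquad\sum_{v\in B}c_{B,v}\,(\xi^*_{B,v})^2\le\mathcal E_B.\tag{11}$$

A chain at $v$ next meets $B\setminus\{v\}$ at a state with law $p$. Hence, for $a,b\in B\setminus\{v\}$,
$$f^{B\setminus\{v\}}[a,b]=f^B[a,b]+c\,q[a]\,p[b].\tag{12}$$
It follows that
$$\mathcal E_B-\mathcal E_{B\setminus\{v\}}=c\sum_{a,b}q[a]\,p[b]\Big((L[v]-L[a])^2+(L[v]-L[b])^2-(L[a]-L[b])^2\Big)=2c\,\xi_{B,v}\,\xi^*_{B,v}.$$

Let $M:=\max_k\mathbb E\,\mathcal E_{B_k}$. Given $B_k$, the element $v_k$ is uniform in $B_k$, so (11) yields $\mathbb E[c_k(\xi_k^*)^2]\le M/k$. Since $\mathcal E_{B_1}=0$, telescoping and the Cauchy–Schwarz inequality give
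$$M\le2\sum_{k=2}^n\mathbb E\big[c_k|\xi_k\xi_k^*|\big]\le2\sqrt{\mathbb E\,G(L)}\,\sqrt{\sum_{k=2}^n\frac Mk}\le2\sqrt{\mathbb E\,G(L)\cdot M\log n}.$$
Thus $M\le4\log n\cdot\mathbb E\,G(L)$. Finally, $\mathcal E(L)=\mathcal E_{B_n}\le M$. ∎

**Claim A.2.** *The ordering fails to be good with probability at most $(n+1)n^{-7}$.*

*Proof.* Fix $i$. Run $\widetilde Q$ from $i$, independently of the ordering, and list the states as $y_1,\dots,y_n$ in order of first visit. Call $y_j$ a *record* if it precedes all of $y_1,\dots,y_{j-1}$ in the random ordering. Let $Z$ be the number of records.

The walk first meets $B_k$ at $v_k$ exactly when $v_k$ is a record. Hence $\sum_{k\ge2}h_k[i]\le\mathbb E[Z\mid\text{ordering}]$.

Given the walk, the relative ranks of $y_j$ among $y_1,\dots,y_j$ are independent and uniform. So the record indicators are independent with means $1/j$, and
$$\mathbb E\,2^Z=\prod_{j=1}^n(1+1/j)=n+1.$$
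By the inequalities of Jensen and Markov, $\sum_{k\ge2}h_k[i]$ exceeds $H$ with probability at most $(n+1)2^{-H}=(n+1)n^{-8}$. A union bound over $i$ finishes the proof. ∎

**Claim A.3.** *For every ordering, $G(L)\le n^2\,\mathcal E(L)$.*

*Proof.* By (11), it suffices to show that $\mathcal E_B\le n\,\mathcal E(L)$ for every $B$. Consider an excursion of $Q$ from $a\in B$ to its next visit $b\in B$. Erasing its loops leaves a path from $a$ to $b$ with at most $n$ edges. By Cauchy–Schwarz, $(L[a]-L[b])^2$ is at most $n$ times the sum of $(L[i]-L[j])^2$ over all steps $(i,j)$ of the excursion.

By (9), the expected number of departures from $i$ in this excursion, multiplied by $x[a]$, equals $x[i]\,h_{B,a}[i]$. These quantities sum to $x[i]$ over $a\in B$. After taking expectations and summing with weights $x[a]$, the step $(i,j)$ therefore has total weight $f[i,j]$. This gives $\mathcal E_B\le n\,\mathcal E(L)$. ∎

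Combining the three claims,
$$\mathbb E\big[G(L)\,\mathbf 1\{\text{good}\}\big]\ge\left(\frac1{4\log n}-\frac{n+1}{n^5}\right)\mathcal E(L)\ge\frac{\mathcal E(L)}{8\log n}.$$
The last step uses $n+1\le3n/2$ and $n^4\ge12\log n$ for $n\ge2$. This proves Lemma 4.1. ∎

## B Proof of the Lower Bound

We prove Theorem 1.3. It is convenient to describe rewards; losses are one minus rewards.

**The instance.** Let $r=2^d$ be the largest power of two with $4r-2\le n$ and $r\le T$. Then $r\ge\min\{n/8,T/2\}$. Let $J_0:=\lceil(500S/r)^2\rceil$, and set
$$(J,b):=\begin{cases}\big(J_0,\ \lfloor T/(rJ_0)\rfloor\big)&\text{if }J_0\le T/r,\\ \big(\lfloor T/r\rfloor,\ 1\big)&\text{otherwise.}\end{cases}$$
Then $T':=rJb$ lies in $[T/2,T]$. All rewards after round $T'$ are zero.

Take a complete binary tree with $r$ leaves. From left to right, its leaves receive consecutive time intervals, each made of $J$ blocks of $b$ rounds. An internal node receives the union of its children's intervals. Every node owns two *twin* actions. An action has reward zero except when it is *live*, as specified next. Let $\gamma:=1/(4(d+1))$.

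- At an internal node of depth $k$, an independent fair coin selects one twin as the *survivor*. Both twins are live in the first half of the node's interval, and only the survivor is live in the second half. Their reward when live is $1/2+k\gamma$.
- At a leaf, both twins are live throughout its interval. In each block, an independent fair coin gives one twin reward $1$ and the other $3/4$.

The *representative* of a node is its survivor, or its first twin if the node is a leaf. Throughout the node's interval, the representative has reward at least $1/2$. This reward also exceeds the live reward of the parent, if there is one, by at least $\gamma$.

**The learner must play at the leaves.** Let $\rho$ be the expected swap regret. Define the following expected numbers of rounds:

- $m_1$, in which the learner plays an action of an internal node during the first half of that node's interval;
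- $m_2$, in which it plays a survivor during the second half of its node's interval;
- $m_3$, in which it plays a live leaf action.

We consider three swap functions. None of them loses reward in a round where the played action is not live.

First, map each non-survivor to the representative of its node's left child. The survivor's identity is independent of everything observed before the second half of the interval. So non-survivors account for half of $m_1$, and $\rho\ge\gamma m_1/2$.

Second, map each survivor to the representative of its node's right child. This gives $\rho\ge\gamma m_2-m_1/2$.

Third, map every action to the representative of the root. This gives $\rho\ge T'/2-m_1-m_2-m_3$.

The first two inequalities imply $m_1\le2\rho/\gamma$ and $m_2\le2\rho/\gamma^2$. The third then yields $m_3\ge T'/2-5\rho/\gamma^2$. If $\rho\ge\gamma^2T'/20$, then $\rho=\Omega(T/\log^2n)$ and we are done. We may therefore assume that $m_3\ge T'/4$.

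**Regret at the leaves.** Call a block *broken* if the learner's action is not constant on it. Let $S'$ be the expected number of broken blocks. We have $S'\le S$, and $S'=0$ if $b=1$. In both cases of the definition of $(J,b)$,
$$S'\le r\sqrt J/500.$$

Fix a leaf action $i$ with twin $i'$. For the $j$-th block of its interval, let $\sigma_{ij}=1$ if $i'$ is the better twin and $\sigma_{ij}=-1$ otherwise. Let $z_{ij}$ indicate that $i$ is played in the block's first round. Put $M_i:=\sum_{j=1}^Jz_{ij}\sigma_{ij}$.

The quantities $R[i,i']$ and $bM_i/4$ differ only through broken blocks. Each such block contributes at most $b/4$ to the difference for each of two twins. Since swap regret is at least $\sum_i(R[i,i'])_+$,
$$\rho\ge\frac b4\Big(\sum_i\mathbb E(M_i)_+-2S'\Big).\tag{13}$$

Each $z_{ij}$ is determined before $\sigma_{ij}$ is revealed. Thus $M_i$ is the endpoint of a martingale with conditionally symmetric increments in $\{-1,0,1\}$. Consequently,
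$$\mathbb EM_i=0,\qquad\mathbb EM_i^2=\sum_j\mathbb Ez_{ij},\qquad\mathbb EM_i^4\le\sum_{j=0}^{J-1}(6j+1)\le3J^2.$$
Hölder's inequality now gives
$$\mathbb E(M_i)_+=\tfrac12\,\mathbb E|M_i|\ge\frac{(\mathbb EM_i^2)^{3/2}}{2\sqrt3\,J}.$$
Also, $\sum_i\mathbb EM_i^2\ge m_3/b-S'\ge rJ/8$. By convexity over the $2r$ leaf actions,
$$\sum_i\mathbb E(M_i)_+\ge\frac{r\,(J/16)^{3/2}}{\sqrt3\,J}\ge\frac{r\sqrt J}{111}.$$
Substituting in (13) gives $\rho\ge br\sqrt J/800=T'/(800\sqrt J)$.

Finally, $J\le\min\{J_0,T/r\}$, so $\rho=\Omega\big(\sqrt{rT}+\min\{T,rT/S\}\big)$. The theorem follows because $r\ge n/8$ or $r\ge T/2$. ∎

## C Remaining Proofs

**Running time of Lazy-Forest.** The learner maintains the table $R$, updating one row per round. For internal and swap regret, $Q$ is computed from $R$ in $O(n^3)$ operations. For swap regret, row $i$ of $Q$ is simply proportional to $(e^{\eta R[i,j]})_j$. Computing $x$ takes a further $O(n^3)$ operations.

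Eliminating $v_n,\dots,v_2$ by (12) produces the associated vectors $p_k$ and $q_k$ in $O(n^3)$ operations. By (10), $q_l$ is the law of the state at which $\widetilde Q$, started at $v_l$, first meets $B_{l-1}$. Thus $h_k$ equals the indicator of $v_k$ on $B_k$, and $h_k[v_l]=\langle q_l,h_k\rangle$ for $l>k$. All the vectors $h_k$, and the test for goodness, therefore cost $O(n^3)$ operations.

During the epoch only $u_t[I]$ is needed. By (6), it is a fixed affine function of $L_t$ and costs $O(n)$ operations per round. The total is $O(nT+n^3K)$, and $K\le S$. ∎

**Proof of Corollary 1.4.** If $\sqrt{\lambda nT\log^3n}\ge T$, never switch. Otherwise, apply Theorem 1.2 with $S=\lceil\sqrt{nT\log^3n/\lambda}\,\rceil$. The learner makes at most $S-1$ switches, and both its regret and its switching costs satisfy the stated bound.

For the lower bound, take the distribution of Theorem 1.3 with $S=\sqrt{nT/\lambda}$. A learner who makes more than $S$ switches in expectation pays at least $\sqrt{\lambda nT}$. Any other learner is covered by that theorem, since $nT/S=\sqrt{\lambda nT}$.

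For losses with memory, the adversary fixes functions $F_t:[n]^{d+1}\to[0,1]$, and $F_t$ is revealed after round $t$. Actions before round $1$ are fixed arbitrarily. Policy swap regret is
$$\max_\phi\sum_{t=1}^T\Big(F_t(a_{t-d},\dots,a_t)-F_t\big(\phi(a_{t-d}),\dots,\phi(a_t)\big)\Big).$$
We may assume that $d\le T$. Run the learner on $\ell_t[i]:=F_t(i,\dots,i)$. Each summand equals its memoryless counterpart, except in the first $d$ rounds and in at most $d$ rounds per switch. Hence policy swap regret is at most swap regret plus $2d(1+\#\text{switches})$. The first part of the corollary, with $\lambda=2d$, gives the claim. ∎
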